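\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\att}{att}
\DeclareMathOperator{\rng}{rng}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Cl}{Cl}
\newcommand{\conf}{\mathsf{conf}}
\newcommand{\stab}{\mathsf{stab}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\pref}{\mathsf{pref}}
\newcommand{\semi}{\mathsf{semiSt}}
\newcommand{\stag}{\mathsf{stage}}
\newcommand{\cred}{\mathsf{cred}}
\newcommand{\skept}{\mathsf{skept}}
\newcommand{\exi}{\mathsf{exist}}
\newcommand{\out}{\mathit{out}}

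\title{One Circuit for Clique-width-Aware Encodings\\ of Argumentation Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clique-width measures the structure of a graph that may be dense, and an encoding into (Q)SAT can exploit this structure if it keeps the width small. Mahmood, Hecher, Groven, and Fichte stated that an argumentation framework, given with a $k$-expression, has solution-preserving (Q)SAT encodings of directed incidence clique-width $O(k)$ under the stable, admissible, complete, preferred, semi-stable, and stage semantics. Their proof designs and verifies propagation rules semantics by semantics.

We give a short, self-contained proof for all six semantics. Three wiring rules, adapted from Razgon and Petke, yield a circuit that computes the arguments attacked by a set. Each semantics is expressed with at most four copies of this circuit, and one lemma bounds the width of all the resulting formulas. We also derive the runtime bounds for counting and acceptance, again for a given $k$-expression. For the problems that are not already solvable in polynomial time, direct reductions from 3SAT show that these bounds are tight under the Exponential Time Hypothesis.
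\end{abstract}

\section{Introduction}

Hard reasoning problems are often solved by translating them into Boolean or quantified Boolean formulas. Such a translation comes with a runtime guarantee if it turns structured instances into structured formulas. For clique-width, which can be bounded even on dense graphs, the guarantee is the following.

\begin{proposition}[\cite{FMR08,CM19}]\label{prop:solvers}
Let a CNF formula $\varphi$ be given with a $k$-expression of its directed incidence graph, and let $n$ be the input size. The models of $\varphi$ can be counted in time $2^{O(k)}\poly(n)$. For any set $Y$ of variables, the models of $\exists Y.\varphi$ can be counted in time $2^{2^{O(k)}}\poly(n)$.
\end{proposition}

Mahmood, Hecher, Groven, and Fichte~\cite{MHGF26} brought this approach to abstract argumentation~\cite{Dung95}. Their main result is that six standard semantics can be encoded into (Q)SAT with only a linear increase in clique-width. The construction passes semantics-specific information about color classes along a $k$-expression. It takes more than thirty formula schemes, five pairs of correctness and width proofs, and a lemma that converts mixed QBF matrices into DNF. \emph{How much of this work depends on the semantics?}

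Very little does. The definitions of the semantics access the graph through just one operation, which maps a set $S$ to the set $\att(S)$ of arguments that $S$ attacks. We implement this operation once, so that its result is available for each individual argument. It can then be composed with itself, and the definitions themselves become the encodings.

\smallskip
\noindent\emph{Our contributions} are new proofs of the following results, where a $k$-expression is part of the input, as in~\cite[Sec.~3.1]{MHGF26}.
\begin{enumerate}
\item The extensions under all six semantics have bijective, polynomial-time encodings of directed incidence clique-width $O(k)$. This is the main result of~\cite{MHGF26} (Thms.~7, 8, 10--13, 15--18, and the stage case). Our proof rests on two elementary lemmas and produces 3-CNF formulas and 3-DNF matrices directly.
\item Counting and acceptance are solvable within the times shown in Table~\ref{tab:results} (cf.~\cite[Thms.~19, 20]{MHGF26}). Our formulas are simple enough that this does not require Proposition~\ref{prop:solvers}.
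\item Under ETH, the runtimes for the hard problems and the linear width bound are optimal (cf.~\cite[Thm.~21, Cor.~22, Prop.~23]{MHGF26}).
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lccl}
\toprule
 & $\stab,\adm,\comp$ & $\pref,\semi,\stag$ & Reference\\
\midrule
Encoding & 3-CNF & $\forall$ over 3-DNF & Thms.~\ref{thm:basic}, \ref{thm:max}\\
Width & $O(k)$ & $O(k)$ & Thms.~\ref{thm:basic}, \ref{thm:max}\\
Runtime & $2^{O(k)}\poly(n)$ & $2^{2^{O(k)}}\poly(n)$ & Thm.~\ref{thm:time}\\
Excluded by ETH & $2^{o(k)}\poly(n)$ & $2^{2^{o(k)}}\poly(n)$ & Thms.~\ref{thm:lb1}, \ref{thm:lb2}\\
\bottomrule
\end{tabular}
\caption{Results for counting extensions, given a $k$-expression and an input of total size $n$. For acceptance, see Corollary~\ref{cor:accept} and Section~\ref{sec:lb}.}
\label{tab:results}
\end{table}

\paragraph{Related Works}
The closest technique is due to Razgon and Petke~\cite{RP13}, who turn a circuit of clique-width $k$ into one of treewidth $O(k)$. The idea of wires that run up, across, and down a decomposition is theirs. We need it only for disjunctions, and we prove that case in one paragraph. A treewidth bound alone would not suffice, since clique-width can be exponential in treewidth~\cite{CR05}. We therefore keep every variable at a single tree node. Courcelle's special treewidth~\cite{Courcelle12} avoids the blow-up for the same reason. Iwata and Yoshida~\cite{IY15} reduce independent set on bounded clique-width to SAT on bounded treewidth.

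Describing semantics by set operators goes back to Dung~\cite{Dung95} and underlies propositional~\cite{BD04} and modal~\cite{Grossi10} encodings. Nested neighborhood operators also appear in algorithmic meta-theorems~\cite{BDJ23}. Dvo\v{r}\'ak, Szeider, and Woltran~\cite{DSW10} gave dynamic programs for argumentation on bounded clique-width, and Lampis, Mengel, and Mitsou~\cite{LMM18} gave treewidth-preserving QBF encodings. Our lower bounds combine the standard translations of formulas into frameworks~\cite{DT96,DB02,DW10} with the binary addressing of clauses used by Lampis and Mitsou~\cite{LM17}.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$.

\paragraph{Satisfiability and Quantified Boolean Formulas}
A CNF formula is a conjunction of clauses, and a DNF formula is a disjunction of terms. In 3-CNF and 3-DNF, each of these has at most three literals. The set of variables of $\varphi$ is $\var(\varphi)$. A \emph{model} of a possibly quantified formula is a total assignment to its free variables that makes it true.

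\paragraph{Computational Complexity}
The Exponential Time Hypothesis (ETH)~\cite{IPZ01} implies that satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

\paragraph{Abstract Argumentation}
An \emph{argumentation framework (AF)} is a finite, non-empty directed graph $F=(A,R)$, possibly with loops. Its vertices are \emph{arguments} and its arcs are \emph{attacks}. For $S\subseteq A$, let
\[
\att(S)=\{b\mid (a,b)\in R\text{ for some }a\in S\},\qquad
\rng(S)=S\cup\att(S).
\]
The latter is the \emph{range} of $S$. The set $S$ \emph{defends} $a$ if all attackers of $a$ lie in $\att(S)$. It is \emph{conflict-free} if $S\cap\att(S)=\emptyset$. A conflict-free set is \emph{stable} if its range is $A$, \emph{admissible} if it defends all its members, and \emph{complete} if it defends exactly its members. A set is \emph{preferred} if it is inclusion-maximal among the admissible sets. The \emph{semi-stable} sets are those admissible sets whose range is inclusion-maximal among admissible sets, and the \emph{stage} sets are defined likewise from conflict-free sets.

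We write $\sigma(F)$ for the collection of these \emph{extensions} under semantics $\sigma$. The problem $\#\sigma$ is to compute $|\sigma(F)|$, and $\exi_\sigma$ is to decide whether it is positive. The problems $\cred_\sigma$ and $\skept_\sigma$ ask whether a given argument lies in some extension and in every extension, respectively.

\paragraph{Incidence Graphs and Clique-width}
A \emph{$k$-expression} builds a directed graph with vertex colors in $[k]$ by four operations. The operation $c(a)$ creates a vertex $a$ of color $c$, $\oplus$ forms the disjoint union of two graphs, $\rho_{c\to c'}$ changes color $c$ to $c'$, and $\eta_{c,c'}$ adds all arcs from color $c$ to color $c'$. We allow $c=c'$, so loops are covered. The \emph{directed clique-width} of a graph is the least $k$ for which it has a $k$-expression. The \emph{directed incidence graph} of a CNF or DNF formula has a vertex for each variable and each clause or term $K$, with an arc $(K,x)$ if $x\in K$ and an arc $(x,K)$ if $\neg x\in K$.

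Throughout, $F$ comes with a $k$-expression, and $n\geq k$ is their total size. Let $T$ be the parse tree of the expression. We identify its leaves with the arguments. For a leaf $a$ in the subtree of $t$, let $\col(a,t)$ be the color of $a$ in the graph built at $t$. By definition,
\begin{equation}\label{eq:arc}
(a,b)\in R\iff\text{some common ancestor $t$ of $a$ and $b$ is labeled }\eta_{\col(a,t),\,\col(b,t)}.
\end{equation}

\begin{example}\label{ex:path}
The AF with attacks $x\to y\to z$ has the $3$-expression
$\eta_{2,3}(\eta_{1,2}((1(x)\oplus 2(y))\oplus 3(z)))$. Its admissible sets are $\emptyset$, $\{x\}$, and $\{x,z\}$.
\end{example}

\section{Encodings Along a K-Expression}

We first build circuits on $T$ and translate them into formulas. We then apply this to the semantics.

\subsection{Local Circuits}

A \emph{circuit} consists of inputs and a sequence of gates, and we call both \emph{variables}. Each gate computes a Boolean function of at most two inputs or earlier gates. The \emph{family} of a node of $T$ consists of that node and its children.

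A circuit is \emph{local} if every variable is placed at one node of $T$ so that each gate lies in a common family with all variables that it reads. A CNF or DNF formula is \emph{local} if its variables are placed so that each clause or term lies within a family. We \emph{assign} the clause or term to one node whose family contains it. In both cases, \emph{$w$-local} means that no node holds more than $w$ variables.

Let $P\subseteq A$ be a set that depends on the input values. A local circuit \emph{represents} $P$ if each leaf $a$ holds a variable $p_a$ that is true exactly when $a\in P$.

\begin{lemma}[Set Operations]\label{lem:ops}
Suppose that a local circuit represents $P$ and $Q$. By adding at most $2k$ gates per node and keeping the circuit local, we can do any one of the following in polynomial time:
(i)~represent $A\setminus P$ or $P\cup Q$;
(ii)~compute the truth value of $P\subseteq Q$ at the root;
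(iii)~represent $\att(P)$.
\end{lemma}

\begin{proof}
For (i), compute $\neg p_a$ or $p_a\vee q_a$ at each leaf $a$. For (ii), compute $p_a\to q_a$ at each leaf and the conjunction of the children's results at each inner node.

For (iii), let $f_t\colon[k]\to[k]$ be the recoloring performed at $t$, which is the identity unless $t$ is a $\rho$-node. Place an \emph{up gate} $u^t_c$ and a \emph{down gate} $d^t_c$ at $t$ for every $c\in[k]$. Each is the disjunction of its incoming wires, and is false if it has none. The wires are
\begin{align}
&p_a\longrightarrow u^a_c
 &&\text{for each leaf }c(a),\label{eq:leaf}\\
&u^{t'}_c\longrightarrow u^t_{f_t(c)},\qquad d^t_{f_t(c)}\longrightarrow d^{t'}_c
 &&\text{for each child $t'$ of $t$ and }c\in[k],\label{eq:tree}\\
&u^t_c\longrightarrow d^t_{c'}
 &&\text{for each node $t$ labeled }\eta_{c,c'}.\label{eq:cross}
\end{align}
There is no cycle, since wires between up gates ascend, wires between down gates descend, and no wire leads from a down gate to an up gate. Every gate reads at most two variables. An up gate reads only within the family of its node, and a down gate reads only at its node and the parent. Hence the circuit is local.

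For a leaf $b$, put $r_b=d^b_{\col(b,b)}$. The up gates reachable from $p_a$ are exactly the gates $u^t_{\col(a,t)}$ with $t$ on the path from $a$ to the root. Symmetrically, the down gates that reach $r_b$ are exactly the gates $d^t_{\col(b,t)}$ with $t$ on the path from $b$ to the root. Thus $p_a$ reaches $r_b$ if and only if a wire~\eqref{eq:cross} joins these two chains, which by~\eqref{eq:arc} means $(a,b)\in R$. All the new gates are disjunctions, so $r_b=\bigvee_{(a,b)\in R}p_a$, as required.
\end{proof}

We pass from a circuit $C$ to its Tseitin formula $\Cl(C)$~\cite{Tseitin68}. For each gate and each assignment to the variables that it reads, this formula has one clause, which forbids that assignment together with the wrong gate value. It is in 3-CNF, and it is $w$-local if $C$ is. By induction along the sequence of gates,
\begin{equation}\label{eq:unique}
\text{each input assignment extends to exactly one model of $\Cl(C)$, the evaluation of $C$.}
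\end{equation}

\begin{lemma}[CW-Awareness]\label{lem:width}
From a $w$-local CNF or DNF formula and its placement, a $(3w+2)$-expression of its directed incidence graph can be computed in polynomial time.
\end{lemma}

\begin{proof}
We treat clauses; terms are handled identically. Use the colors $0,\dots,3w+1$. For each node $t$, bottom-up, we build the subgraph induced by the variables and clauses of its subtree. The variables at $t$ will have distinct colors in $[w]$, and all other vertices will have color $0$.

Take the graphs of the at most two children, shift their nonzero colors by $w$ and $2w$, respectively, and form their disjoint union with the variables at $t$. Every variable in the family of $t$ now has a color of its own. The only missing arcs are those of the clauses assigned to $t$. Handle these clauses one at a time: add the clause with color $3w+1$, draw its arcs, and recolor it to $0$. Finally, recolor the variables of the children to $0$.
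\end{proof}

\subsection{Basic Semantics}

Let $N(S)=A\setminus\att(S)$. An argument is defended by $S$ exactly when it has no attacker in $N(S)$. So the set of defended arguments is $N(N(S))$, and the definitions read
\begin{equation}\label{eq:basic}
\begin{aligned}
\conf(S)&\iff S\subseteq N(S), &\qquad
\adm(S)&\iff \conf(S)\wedge S\subseteq N(N(S)),\\
\stab(S)&\iff S=N(S), &
\comp(S)&\iff \conf(S)\wedge S=N(N(S)).
\end{aligned}
\end{equation}
Let $E=\{e_a\mid a\in A\}$. We identify an assignment to $E$ with the set $S=\{a\mid e_a\text{ is true}\}$.

\begin{theorem}[SAT Encodings]\label{thm:basic}
Let $\sigma\in\{\stab,\adm,\comp\}$. Given an AF $F$ with a $k$-expression, we can compute in polynomial time a 3-CNF formula $\varphi_\sigma$ and an $O(k)$-expression of its directed incidence graph, such that restriction to $E$ is a bijection from the models of $\varphi_\sigma$ to $\sigma(F)$.
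\end{theorem}

\begin{proof}
Place the input $e_a$ at leaf $a$, so that $S$ is represented. Evaluate the condition for $\sigma$ in~\eqref{eq:basic} by a constant number of applications of Lemma~\ref{lem:ops}, reading an equality as two inclusions and combining truth values at the root. This gives an $O(k)$-local circuit $C$ with a gate $\out$ that is true exactly when $S\in\sigma(F)$. Put $\varphi_\sigma=\Cl(C)\wedge\out$. The bijection follows from~\eqref{eq:unique} and the expression from Lemma~\ref{lem:width}.
\end{proof}

\begin{example}[Cont.]
For $S=\{x,z\}$ in Example~\ref{ex:path}, the signal from $e_x$ ascends in color $1$, crosses at $\eta_{1,2}$, and descends in color $2$ to $y$. The signal from $e_z$ never crosses. Hence $N(S)=S$, a second copy of the circuit gives $N(N(S))=S$, and $S$ is accepted as admissible.
\end{example}

\paragraph{Intuition}
Sending the result back to the leaves makes the order in which attacks are introduced irrelevant. This also avoids a problem in Formulas~(10)--(15) of the arXiv version of~\cite{MHGF26}. As printed, they reject the admissible set $\{x,z\}$ above, because the counterattack on $y$ is introduced before the attack by $y$ and is not remembered.

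\subsection{Semantics Defined by Maximality}

The other three semantics select the sets $S$ that satisfy a base condition $\beta$ and maximize a set $\mu(S)$. The pair $(\beta,\mu(S))$ is $(\adm,S)$ for preferred, $(\adm,\rng(S))$ for semi-stable, and $(\conf,\rng(S))$ for stage semantics. Thus $S\in\sigma(F)$ if and only if every $S'\subseteq A$ satisfies
\begin{equation}\label{eq:max}
\beta(S)\wedge\Bigl(\bigl(\beta(S')\wedge\mu(S)\subseteq\mu(S')\bigr)\to\mu(S')\subseteq\mu(S)\Bigr).
\end{equation}

\begin{theorem}[QSAT Encodings]\label{thm:max}
Let $\sigma\in\{\pref,\semi,\stag\}$. Given an AF $F$ with a $k$-expression, we can compute in polynomial time a formula $\forall Y.\psi_\sigma$ with free variables $E$ and 3-DNF matrix $\psi_\sigma$ whose set of models is $\sigma(F)$, together with an $O(k)$-expression of the directed incidence graph of $\psi_\sigma$.
\end{theorem}

\begin{proof}
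Place inputs $e_a$ and $e'_a$ at each leaf $a$ to represent $S$ and $S'$. As before, Lemma~\ref{lem:ops} gives an $O(k)$-local circuit $C$ with a gate $\out$ that evaluates~\eqref{eq:max}. Let $Y$ consist of the inputs $e'_a$ and all gates, and put
\[
\psi_\sigma=\neg\Cl(C)\vee\out .
\]
By De Morgan's laws this is an $O(k)$-local 3-DNF formula, so Lemma~\ref{lem:width} applies. By~\eqref{eq:unique}, a set $S$ satisfies $\forall Y.\psi_\sigma$ exactly when $C$ accepts $(S,S')$ for every $S'$, that is, when $S\in\sigma(F)$.
\end{proof}

This completes the proof of the main result. We needed $\att$ at most on $S$, $N(S)$, $S'$, and $N(S')$, and every other step adds at most one gate per node. So $24k+O(1)$ colors suffice for all six semantics.

\subsection{Counting and Acceptance}

The runtimes now follow from Proposition~\ref{prop:solvers}. For local formulas, the usual dynamic programs (cf.~\cite{SS10,CM19}) are short enough to give in full instead.

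\begin{theorem}[Runtime-UBs]\label{thm:time}
Given an AF with a $k$-expression, $\#\sigma$ can be solved in time
\begin{itemize}
\item $2^{O(k)}\poly(n)$ for $\sigma\in\{\stab,\adm,\comp\}$;
\item $2^{2^{O(k)}}\poly(n)$ for $\sigma\in\{\pref,\semi,\stag\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\varphi$ be $\varphi_\sigma$ in the first case and $\neg\psi_\sigma$ in the second. It is a $w$-local CNF formula with $w=O(k)$. Let $V_t$ be the set of variables at $t$. Let $\varphi_t$ consist of the clauses assigned within the subtree of $t$, viewed as a formula over all variables of that subtree. A model of $\varphi_t$ consists of an assignment to $V_t$ and a model of $\varphi_{t'}$ for each child $t'$, subject to the clauses assigned to $t$. These clauses involve only $V_t$ and the sets $V_{t'}$.

In the first case, tabulate for each assignment to $V_t$ the number of models of $\varphi_t$ that extend it. The table is obtained from those of the children by adding up at most $2^{3w}$ products. The entries at the root sum to $|\sigma(F)|$.

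In the second case, let $\alpha$ assign the variables of $E$ in the subtree of $t$. Its \emph{type} is the set of restrictions to $V_t$ of the models of $\varphi_t$ that extend $\alpha$. There are at most $2^{2^w}$ types. By the first paragraph, the type of $\alpha$ is determined by its values on $E\cap V_t$ and the types of its restrictions to the children's subtrees. So we can tabulate the number of assignments of each type, again by sums of products. The extensions are the assignments of empty type at the root. In both cases, all numbers have polynomial length.
\end{proof}

Replacing the input $e_a$ by the constant gate $1$ or $0$ preserves locality. It yields encodings of the same width for the extensions that contain or omit $a$, and we count these as above. Moreover, $\cred_\pref$ coincides with $\cred_\adm$, since every admissible set lies in a preferred one. This proves the following.

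\begin{corollary}[Acceptance]\label{cor:accept}
Given a $k$-expression, the bounds of Theorem~\ref{thm:time} also hold for $\exi_\sigma$, $\cred_\sigma$, and $\skept_\sigma$. The problem $\cred_\pref$ can be solved in time $2^{O(k)}\poly(n)$.
\end{corollary}

\section{Lower Bounds: Are the Encodings Optimal?}\label{sec:lb}

Some of the problems are easy on all AFs. Extensions always exist unless $\sigma=\stab$, the empty set is admissible, and $\skept_\comp$ is decided by the least complete extension, which is computable in polynomial time~\cite{Dung95}. We prove matching lower bounds for all the others.

For a CNF formula $\psi$ and $Y\subseteq\var(\psi)$, let $F(\psi,Y)$ have as arguments the literals over $\var(\psi)$ and the clauses of $\psi$. Complementary literals attack each other, and each literal attacks the clauses containing it. Each clause attacks itself and all literals over $Y$. We use two facts.
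\begin{itemize}
\item[(A)] The conflict-free sets are the consistent sets of literals, that is, the partial assignments. The stable sets are the models of $\psi$. Each literal defends itself against its complement, so a partial assignment is admissible exactly when it assigns no variable of $Y$ or contains a literal of every clause.
\item[(B)] If $Y\subseteq H\subseteq\var(\psi)$ and each clause has at most one variable outside $H$, then a $(2|H|+4)$-expression of $F(\psi,Y)$ is computable in polynomial time. Give each literal over $H$ a permanent color of its own, and draw the attacks between them. Add the clauses over $H$ one at a time, using a working color and the color $0$ as in Lemma~\ref{lem:width}. Then, for each variable $x\notin H$ in turn, add the mutually attacking $x$ and $\neg x$ with two reusable colors, add their clauses in the same way, and recolor both literals to $0$.
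\end{itemize}
In both proofs, $\varphi$ is a 3-CNF formula without empty or tautological clauses, $X=\var(\varphi)$, $\nu=|X|$, and $s$ is a new variable.

\begin{theorem}[Single-Exponential LB]\label{thm:lb1}
Under ETH, none of the following can be solved in time $2^{o(k)}\poly(n)$, even given a $k$-expression: $\cred_\sigma$ and $\#\sigma$ for $\sigma\in\{\stab,\adm,\comp\}$, $\cred_\pref$, $\exi_\stab$, and $\skept_\stab$.
\end{theorem}

\begin{proof}
Take $F(\varphi\wedge s,X\cup\{s\})$, which has a $(2\nu+6)$-expression by (B). Every argument has an attacker, so $\emptyset$ is complete. If $\varphi$ is unsatisfiable, then by (A) no other set is admissible and no set is stable. Otherwise, some stable set contains $s$ and omits $\neg s$, and this set is also admissible, complete, and preferred. Hence each listed problem decides $\varphi$, where we query $s$ credulously and $\neg s$ skeptically. The stated runtime would be $2^{o(\nu)}$.
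\end{proof}

\begin{theorem}[Double-Exponential LB]\label{thm:lb2}
Under ETH, none of the following can be solved in time $2^{2^{o(k)}}\poly(n)$, even given a $k$-expression: $\skept_\sigma$ and $\#\sigma$ for $\sigma\in\{\pref,\semi,\stag\}$, $\cred_\semi$, and $\cred_\stag$.
\end{theorem}

\begin{proof}
List the clauses of $\varphi$ as $K_0,\dots,K_{2^r-1}$, with repetitions if needed, where $r=O(\log\nu)$. Take a set $Z$ of $r$ new variables, and let $D_j$ be the clause over $Z$ that is false exactly at the binary representation of $j$. Put $H=Z\cup\{s\}$ and
\[
\psi=s\wedge\bigwedge_{j<2^r}\ \bigwedge_{\ell\in K_j}(\neg s\vee D_j\vee\neg\ell).
\]
This formula says that $s$ is true and that $Z$ names a falsified clause of $\varphi$. So it has $M=\sum_j2^{\nu-|K_j|}$ models, and an assignment $\alpha$ to $X$ extends to one of them exactly when $\alpha$ falsifies $\varphi$.

\emph{Preferred semantics.} Take $F(\psi,H)$. The models of $\psi$ are stable and hence preferred. If $\varphi$ is unsatisfiable, then by (A) every admissible set extends to a model of $\psi$, so there are no other preferred sets. If $\alpha$ satisfies $\varphi$, then $\alpha$ is admissible. A proper admissible superset would assign a variable of $H$ and therefore satisfy $\psi$, which is impossible. So $\alpha$ is a further preferred set, and it omits $s$.

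\emph{Semi-stable and stage semantics.} Add the unit clauses $x$ and $\neg x$ for all $x\in X$ to $\psi$, call the result $\psi'$, and take $F(\psi',\emptyset)$. All conflict-free sets are admissible, so the two semantics coincide. The range of a partial assignment consists of both literals of each assigned variable and the clauses that it satisfies. Hence only total assignments have maximal range. By the new unit clauses, total assignments that differ on $X$ have incomparable ranges. The extensions with $X$-part $\alpha$ are therefore the total assignments that satisfy an inclusion-maximal set of clauses of $\psi$ among those extending $\alpha$. If $\alpha$ falsifies $\varphi$, these are the models of $\psi$ that extend $\alpha$. If $\alpha$ satisfies $\varphi$, there is no such model. Any total assignment containing $\alpha$ and $\neg s$ is then an extension, since it satisfies all but one clause of $\psi$.

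In both AFs, $\varphi$ is thus satisfiable if and only if there are more than $M$ extensions, and if and only if some extension omits $s$. In the second AF, this also means that some extension contains $\neg s$. Both AFs have polynomial size and, by (B), a $(2r+6)$-expression. The stated runtime would decide $\varphi$ in time $2^{2^{o(\log\nu)}}\poly(\nu)=2^{o(\nu)}$.
\end{proof}

\begin{corollary}[CW-LB]
Under ETH, for none of the six semantics can a polynomial-time reduction as in Theorem~\ref{thm:basic} or~\ref{thm:max} output an $o(k)$-expression in place of the $O(k)$-expression.
\end{corollary}

\begin{proof}
Applying Proposition~\ref{prop:solvers} to $\varphi_\sigma$ or to $\exists Y.\neg\psi_\sigma$ would solve $\#\sigma$ faster than Theorem~\ref{thm:lb1} or~\ref{thm:lb2} permits.
\end{proof}

\section{Conclusion}

Given a $k$-expression, the clique-width-aware encodings for all six semantics follow from two facts: the map $S\mapsto\att(S)$ has an $O(k)$-local circuit, and $w$-local formulas have directed incidence clique-width $O(w)$. The same proof applies to any fixed Boolean combination of inclusions between sets built by union, complement, and $\att$. We have not optimized the constants, and it would be interesting to know the least width that each semantics requires.

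\end{document}
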